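# The Ritz Values of LSQR and Reordered Truncated SVDs for Linear Discrete Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual comparison of LSQR with the truncated singular value decomposition (TSVD) requires the Ritz values to approximate the singular values in natural order, a property that is often lost after a few iterations. We ask whether the Ritz values then follow *some other order*. Precisely, we seek one ordering of the distinct singular values such that, at every iteration $k\le K$, the $k$ Ritz values interlace the first $k$ members of the ordering up to a shift of $d$ places. In exact arithmetic we prove that $d\le\log_2\min\{K,\kappa\}+5$ can be achieved for every matrix and right-hand side, where $\kappa$ is the largest number of distinct singular values in an interval $(t,3t]$. For severely ill-posed problems with $\sigma_j\asymp\rho^{-j}$, the shift is thus bounded independently of the right-hand side, $K$ and the problem size. In contrast, if $\sigma_j=\zeta j^{-\alpha}$ and the normalized Fourier coefficients are bounded below by a fixed power of $j$, the smallest possible shift has exact order $\log K$. For $\alpha>1/2$ this covers, with high probability, the standard Picard model with white noise smaller than the signal. The obstruction is Schmidt's theorem on irregularities of distribution.

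## 1. Introduction and Preliminaries

We study LSQR applied to a discrete ill-posed problem
$$
\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad A^Tb\ne0 .
$$
Let $\sigma_1>\dots>\sigma_s>0$ be the distinct nonzero singular values of $A$ whose left singular subspaces are not orthogonal to $b$. Their multiplicities are arbitrary. Following Jia [4], let $u_j$ be the normalized projection of $b$ onto the $j$th of these subspaces, and put
$$
v_j=A^Tu_j/\sigma_j,\qquad A'=\sum_{j=1}^s\sigma_ju_jv_j^T .
$$
LSQR does not distinguish $A$ from $A'$. The problem is called severely ill-posed if $\sigma_j$ decays like $\rho^{-j}$ with $\rho>1$. It is called moderately or mildly ill-posed if $\sigma_j$ decays like $j^{-\alpha}$ with $\alpha>1$ or $\frac12<\alpha\le1$, respectively.

At iteration $k$, LSQR replaces $A'$ by the rank $k$ matrix $C_k$ generated by Golub–Kahan bidiagonalization. The nonzero singular values $\theta_1^{(k)}>\dots>\theta_k^{(k)}$ of $C_k$ are the Ritz values. They are in *natural order* if $\sigma_{i+1}<\theta_i^{(k)}<\sigma_i$ for all $i$, in which case they behave like the singular values retained by the TSVD method.

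Jia [3, 4] gives conditions on $\rho$ and $\alpha$ for natural order to hold until semi-convergence. In [4, Section 7] he also studies its failure, by counting the Ritz values below $\sigma_{k+1}$. In his experiments natural order is lost at $k=8,5,3,2$ for $\alpha=2,1,0.6,0.3$.

These results leave a basic question open: *when the natural order is lost, do the Ritz values follow another order?* For a permutation $\tau$ of $\{1,\dots,s\}$, define the reordered TSVD
$$
A_k^\tau=\sum_{l=1}^k\sigma_{\tau(l)}u_{\tau(l)}v_{\tau(l)}^T .
$$
Let $N(X,t)$ be the number of singular values of $X$ greater than $t$. For $1\le K\le s$ we define the *displacement*
$$
d_K=d_K(A,b)=\min_\tau\ \max_{k\le K}\ \max_{t\ge0}\ \bigl|N(C_k,t)-N(A_k^\tau,t)\bigr|. \tag{1.1}
$$
Thus $d_K\le d$ means that one ordering serves all $k\le K$: the sorted singular values $\hat\sigma_1>\dots>\hat\sigma_k$ of $A_k^\tau$ satisfy
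$$
\hat\sigma_{i+d}\le\theta_i^{(k)}\le\hat\sigma_{i-d}
$$
whenever the indices are in range. Natural order for all $k\le K$ gives $d_K\le1$.

For a single $k$ a shift of one place is always attainable. The difficulty is that a reordered TSVD keeps every singular value it has chosen, whereas all the Ritz values move at every iteration.

We prove the following results, where
$$
\kappa=\max_{t>0}\#\{j:\ t<\sigma_j\le3t\}. \tag{1.2}
$$

1. For every $A$ and $b$ we have $d_K\le\log_2\min\{K,\kappa\}+5$ (Theorem 4.2).
2. If $\sigma_j\asymp\rho^{-j}$, then $d_K$ is bounded independently of $b$, $K$ and $s$. For $\sigma_j=\zeta\rho^{-j}$ and $s\ge2+1/\log\rho$, its worst value has exact order $\log(1/\log\rho)$ as $\rho\to1$ (Corollaries 4.3 and 5.3).
3. If $\sigma_j=\zeta j^{-\alpha}$ and $|u_j^Tb|\ge\delta j^{-p}\|b\|$ with fixed $\delta$ and $p$, then $d_K$ has exact order $\log K$ (Theorem 6.2).

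The closest earlier theory beyond natural order is that of Rakhmanov [8] and Kuijlaars [5]. It describes the Ritz values by limit measures that increase with the ratio $k/s$, and this monotonicity is a macroscopic form of an ordering. That theory concerns sequences of problems, makes assumptions on the spectra and starting vectors, and counts Ritz values with error $o(s)$. Our upper bound holds for each finite problem without such assumptions. We know of no previous study of (1.1).

We also borrow from discrepancy theory. The lower bounds rest on Schmidt's theorem [9]. Maga [7] recently proved, by a recursive rounding of matrices, that every probability measure on the unit square has $n$-point approximations with star discrepancy $O(\log n/n)$. Our Lemma 4.1 is a rounding step of the same kind, and we claim no novelty for that principle. Repeated alone, it gives only a bound of order $\log K$. The bound in terms of $\kappa$ needs a different construction, based on the classical string model of a Jacobi matrix [2].

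The paper is organized as follows. Section 2 collects properties of the counting functions. Section 3 treats geometrically spaced thresholds, and Section 4 proves the upper bound. Sections 5 and 6 prove the lower bounds, and Section 7 concludes. Throughout, arithmetic is exact, $\|\cdot\|$ is the 2-norm, and $[k]=\{1,\dots,k\}$.

## 2. Golub–Kahan bidiagonalization and the counting functions of the Ritz values

Golub–Kahan bidiagonalization started with $b$ runs for $s$ steps and gives
$$
AQ_k=P_{k+1}B_k,\qquad C_k=P_{k+1}B_kQ_k^T=A'Q_kQ_k^T .
$$
The columns of $Q_k$ are an orthonormal basis of the Krylov subspace $\mathcal K_k=\mathcal K_k(A^TA,A^Tb)$. The $(k+1)\times k$ lower bidiagonal matrix $B_k$ has diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$, and $\beta_1=\|b\|$. All these numbers are positive, except possibly $\beta_{s+1}$.

The matrix $T_k=B_k^TB_k$ is positive definite and tridiagonal, with diagonal entries $\alpha_j^2+\beta_{j+1}^2$ and off-diagonal entries $\alpha_{j+1}\beta_{j+1}$. It is the leading $k\times k$ block of $T_s$, whose eigenvalues are the $\sigma_j^2$. Let $Z_k(\lambda)$ be the number of eigenvalues of $T_k$ not exceeding $\lambda$, with $Z_0=0$. Then $N(C_k,t)=k-Z_k(t^2)$.

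The first lemma is classical [11, Theorem 3.3.3].

**Lemma 2.1.** *For $1\le k<l\le s$, the matrix $T_l$ has an eigenvalue strictly between any two eigenvalues of $T_k$, and one below the smallest. Consequently, for $0\le k\le l\le s$ and $\lambda<\lambda'$,*
$$
Z_l(\lambda')-Z_l(\lambda)\ \ge\ Z_k(\lambda')-Z_k(\lambda)-1 . \tag{2.1}
$$

*Proof.* The characteristic polynomial $\chi$ of $T_k$ satisfies $e_1^T\chi(T_l)f(T_l)e_1=0$ whenever $\deg f<k$. For two zeros $\xi,\xi'$ of $\chi$, take $f=\chi/((x-\xi)(x-\xi'))$. The vector $e_1$ has nonzero components along all $l$ eigenvectors of $T_l$, and $\chi$ does not vanish at all $l$ eigenvalues. Hence $(x-\xi)(x-\xi')$ is negative at some eigenvalue. For the smallest zero $\xi$, argue in the same way with $f=\chi/(x-\xi)$. ∎

We also use the *splitting property*: setting one pair of off-diagonal entries of a symmetric tridiagonal matrix to zero changes the number of eigenvalues above any threshold by at most one. It holds because the perturbation has only one positive and one negative eigenvalue.

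**Proposition 2.2.** *Let $\tau$ be a permutation of $[s]$.*

*(i) If $|N(C_k,t)-N(A_k^\tau,t)|\le d$, then $|N(A'-C_k,t)-N(A'-A_k^\tau,t)|\le d+1$.*

*(ii) For the right-hand sides $\sum_l\varepsilon^lu_{\tau(l)}$, we have $C_k\to A_k^\tau$ for every $k$ as $\varepsilon\to0$.*

*Proof.* The nonzero singular values of $A'-C_k$ are those of the last $s-k$ columns of $B_s$. Their squares are the eigenvalues of the trailing block of $T_s$. By the splitting property, $N(C_k,t)+N(A'-C_k,t)$ differs by at most one from
$$
N(A',t)=N(A_k^\tau,t)+N(A'-A_k^\tau,t).
$$
This proves (i). For (ii), the Lagrange polynomials with nodes $\sigma^2_{\tau(1)},\dots,\sigma^2_{\tau(k)}$ show that $\mathcal K_k$ contains vectors $v_{\tau(l)}+O(\varepsilon)$ for all $l\le k$. ∎

**Remark 2.1.** By (i), an ordering that describes the Ritz values also describes the singular values of the error matrix. The familiar limit (ii) shows that no permutation can be excluded from (1.1) in advance.

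## 3. Nested sets of iterations at geometrically spaced thresholds

Fix $K\le s$. We say that $X\subset[K]$ *represents $\lambda$ with error $d$* if
$$
|X|=Z_K(\lambda),\qquad \bigl|\,|X\cap[k]|-Z_k(\lambda)\bigr|\le d\quad(1\le k\le K).
$$
One should think of $X$ as the set of iterations at which a squared singular value not exceeding $\lambda$ is chosen. An ordering corresponds to a nested family of such sets.

We first rewrite $T_K$ as a string. A diagonal sign change turns $T_K$ into a positive definite matrix $S$ with off-diagonal entries $-t_k<0$. The inverse of $S$ is entrywise positive, so $h=S^{-1}(e_1+e_K)$ is a positive vector. Define points $0=x_0<x_1<\dots<x_{K+1}$ by
$$
x_1=\frac1{h_1},\qquad x_{k+1}-x_k=\frac1{t_kh_kh_{k+1}}\quad(1\le k<K),\qquad x_{K+1}-x_K=\frac1{h_K}.
$$
Let $\mathfrak m$ be the measure with mass $h_k^2$ at $x_k$ for $k\in[K]$.

Suppose that $f$ is continuous, linear between these points, and zero at $x_0$ and $x_{K+1}$. The vector $g$ with entries $h_kf(x_k)$ then satisfies
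$$
g^TSg=\int f'^2\,dx,\qquad g^Tg=\int f^2\,d\mathfrak m .
$$
Hence the eigenvalues of $T_k$ are the Dirichlet eigenvalues of this string on $(0,x_{k+1})$. For an open interval $I\subset(0,x_{K+1})$ put
$$
\Lambda(I)=\inf_{f\in H_0^1(I)}\frac{\int f'^2\,dx}{\int f^2\,d\mathfrak m},
$$
with $\Lambda(I)=\infty$ if $I$ contains no mass.

For $\lambda>0$, let $y$ solve $-y''=\lambda y\,\mathfrak m$ with $y(0)=0$ and $y'(0)=1$. Let $0=z_0<z_1<\dots<z_p\le x_{K+1}$ be its zeros. Put $z_{p+1}=x_{K+1}$ and $E_i=(z_{i-1},z_i)$, and call $E_1,\dots,E_p$ the *cells*. We use three standard facts of Sturm theory [2]:

- $Z_k(\lambda)$ is the number of zeros of $y$ in $(0,x_{k+1}]$. In particular, $p=Z_K(\lambda)$.
- The restriction of $y$ to a cell has Rayleigh quotient $\lambda$.
- Every open interval $I$ with $\Lambda(I)<\lambda$ contains a zero of $y$.

Call an interval $I$ *light* if $\Lambda(I)>8\lambda$.

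**Lemma 3.1.** *Suppose that some $f\in H_0^1(J)$ has Rayleigh quotient at most $\lambda$. Let $I_1,I_2\subset J$ be disjoint light open intervals, possibly empty, adjacent to the left and right ends of $J$, respectively. Let $J^*$ be the open interval obtained from $J$ by removing the outer half of each. Then $\Lambda(J^*)\le8\lambda$.*

*Proof.* On each $I=I_i$, replace $f$ by the function that is zero on the outer half, linear on the inner half, and equal to $f$ at the inner endpoint. The resulting function $\tilde f$ belongs to $H_0^1(J^*)$.

Let $\phi$ be the linear interpolant of $f$ at the endpoints of $I$. With integrals taken over $I$,
$$
\int f'^2=\int\phi'^2+\int(f-\phi)'^2,\qquad \int\tilde f'^2=2\int\phi'^2,\qquad \int(\tilde f-\phi)'^2=\int\phi'^2 .
$$
Therefore $\int_I\tilde f'^2$ and $\int_I(f-\tilde f)'^2$ are both at most $2\int_If'^2$. Since $f-\tilde f$ vanishes at both ends of the light interval $I$, summing over the two intervals gives
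$$
\int(f-\tilde f)^2d\mathfrak m\le\frac{2}{8\lambda}\int_Jf'^2\le\frac14\int f^2d\mathfrak m .
$$
Thus $\int\tilde f^2d\mathfrak m\ge\frac14\int f^2d\mathfrak m$, and the Rayleigh quotient of $\tilde f$ is at most $8\lambda$. ∎

**Theorem 3.2.** *There are sets $X_j\subset[K]$, $j\in\mathbb Z$, such that $X_{j-1}\subset X_j$ and $X_j$ represents $9^j$ with error $2$.*

*Proof.* For each $\lambda=9^j$ we construct a family $\mathcal F_j$ of $p=Z_K(\lambda)$ disjoint open intervals, each with $\Lambda\le8\lambda$. Every $J\in\mathcal F_{j-1}$ will contain a designated member $J^*\in\mathcal F_j$, called its heir. The families are empty when $9^j$ is below the spectrum of $T_K$. Suppose that $\mathcal F_{j-1}$ has been constructed.

*The heirs.* Every $J\in\mathcal F_{j-1}$ has $\Lambda(J)\le8\lambda/9<\lambda$, so it contains a zero of $y$. If $z_i$ is the first zero in $J$, we call $i$ the *label* of $J$. Different intervals have different labels in $[p]$. Define $J^*$ as follows.

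1. If $J\cap E_i$ is not light, put $J^*=J\cap E_i$ and say that $J$ *takes* $E_i$.
2. Otherwise, if $J\cap E_{i+1}$ is not light, put $J^*=J\cap E_{i+1}$ and say that $J$ takes $E_{i+1}$.
3. Otherwise, $J$ contains no whole cell, so it consists of $z_i$ and the two light intervals $J\cap E_i$ and $J\cap E_{i+1}$. Remove their outer halves to obtain $J^*$. In this case $J$ takes nothing.

In all cases $J^*\subset(z_{i-1},z_{i+1})$ and $\Lambda(J^*)\le8\lambda$, where the third case uses Lemma 3.1. We give $J^*$ the index $i$.

*The remaining intervals.* Let $i\in[p]$ not be a label. Let $i'$ be the largest smaller index that is not a label, with $i'=0$ if there is none. The $i-i'$ cells $E_{i'+1},\dots,E_i$ can be taken only by the $i-i'-1$ intervals with labels $i'+1,\dots,i-1$. Hence one of these cells, say $E$, is not taken.

The only heirs that can meet $E$ come from the third case. Each of them meets $E$ in the outer half of a light interval adjacent to an end of $E$. These light intervals are disjoint, since they lie in different members of $\mathcal F_{j-1}$. By Lemma 3.1 with $f=y$, removing these halves leaves an interval with $\Lambda\le8\lambda$. It lies in $(z_{i'},z_i)$, and we give it the index $i$.

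The $p$ intervals so obtained are disjoint, and they form $\mathcal F_j$.

*The sets $X_j$.* For large $j$ the family consists of $K$ disjoint intervals, each containing a mass, and therefore exactly one. Following the chain of heirs thus assigns to every member of every $\mathcal F_j$ one point $x_k$ that it contains. Let $X_j$ be the set of indices $k$ assigned to the members of $\mathcal F_j$. Then $|X_j|=Z_K(9^j)$ and $X_{j-1}\subset X_j$.

Finally, let $k<K$ and $q=Z_k(\lambda)$, so that $z_q\le x_{k+1}<z_{q+1}$. All members with index at most $q-1$ lie to the left of $z_q$. All members with index at least $q+2$ lie to the right of $z_{q+1}$, with at most one exception, namely the member whose index is the first non-label exceeding $q$. Hence $q-1\le|X_j\cap[k]|\le q+2$. ∎

**Remark 3.1.** The error does not accumulate over the thresholds, because the positions at each level are tied anew to the zeros of $y$. The factor 8 lost in shrinking the intervals is recovered when the threshold is multiplied by 9.

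## 4. The upper bound and severely ill-posed problems

We now fill in the thresholds between consecutive powers of 9.

**Lemma 4.1.** *Let $\lambda'<\lambda<\lambda''$, and let $X'\subset X''$ represent $\lambda'$ and $\lambda''$ with integer error $d$. Then some $X$ with $X'\subset X\subset X''$ represents $\lambda$ with error $d+1$.*

*Proof.* Put $H'(k)=|X'\cap[k]|$ and $H''(k)=|X''\cap[k]|$. Let $\epsilon_k=1$ for $0<k<K$, and let $\epsilon_0=\epsilon_K=0$. For $0\le a,k\le K$ define
$$
D(a,k)=\begin{cases}H''(k)-H''(a),&a\le k,\\ H'(k)-H'(a),&a\ge k,\end{cases}
\qquad
H(k)=\min_{0\le a\le K}\bigl\{Z_a(\lambda)+(d+1)\epsilon_a+D(a,k)\bigr\}.
$$
For each $a$, the increments of $k\mapsto D(a,k)$ lie between those of $H'$ and $H''$. The same is then true of the integer-valued function $H$. Taking $a=k$ gives $H(k)\le Z_k(\lambda)+(d+1)\epsilon_k$.

Inequality (2.1) for two different steps $a,k\in\{0,\dots,K\}$ remains true with $1$ replaced by $\epsilon_a+\epsilon_k$, since no correction is needed when one step is $0$. Apply it to $\lambda,\lambda''$ if $a<k$, and to $\lambda',\lambda$ if $a>k$. In both cases, and trivially for $a=k$, we obtain
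$$
D(a,k)\ge Z_k(\lambda)-Z_a(\lambda)-(d+1)(\epsilon_a+\epsilon_k).
$$
Therefore $|H(k)-Z_k(\lambda)|\le(d+1)\epsilon_k$. In particular, $H(0)=0$ and $H(K)=Z_K(\lambda)$. The set $X=\{k:H(k)>H(k-1)\}$ has the required properties. ∎

**Theorem 4.2.** *For every $A$ and $b$ with $A^Tb\neq0$ and every $1\le K\le s$,*
$$
d_K\le\log_2\min\{K,\kappa\}+5 .
$$

*Proof.* Write $n_0=\min\{K,\kappa\}$. By Lemma 2.1, each interval $(9^{j-1},9^j]$ contains at most $n_0+1$ eigenvalues of $T_K$.

Start with the sets of Theorem 3.2. In each such interval apply Lemma 4.1 recursively, always choosing a threshold that divides the remaining eigenvalues as evenly as possible. The depth of the recursion is at most $\lceil\log_2(n_0+1)\rceil\le\log_2n_0+1$. We obtain sets
$$
Y_0\subset Y_1\subset\dots\subset Y_K,\qquad |Y_i|=i,
$$
where $Y_i$ represents some $\lambda_i$ with error $\log_2n_0+3$.

If $Z_K(\lambda)=i$, then (2.1) gives $|Z_k(\lambda)-Z_k(\lambda_i)|\le1$ for all $k\le K$. Hence $Y_i$ represents every such $\lambda$ with error $\log_2n_0+4$.

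Let $\mu_1<\dots<\mu_K$ be the eigenvalues of $T_K$, and put $\mu_0=0$. Assign $\mu_i$ to the single iteration in $Y_i\setminus Y_{i-1}$. The number of values not exceeding $\lambda$ assigned to the first $k$ iterations is $|Y_{Z_K(\lambda)}\cap[k]|$. It is therefore within $\log_2n_0+4$ of $Z_k(\lambda)$.

By Lemma 2.1, or trivially if $K=s$, each interval $(\mu_{i-1},\mu_i]$ contains some $\sigma_j^2$. Replace $\mu_i$ by this value. These intervals are disjoint, so the chosen singular values are distinct and every count changes by at most one. This defines $\tau(1),\dots,\tau(K)$, which we complete to a permutation arbitrarily. ∎

**Corollary 4.3.** *If $c_1\rho^{-j}\le\sigma_j\le c_2\rho^{-j}$ for all $j$, with $\rho>1$ and $c_1>0$, then*
$$
d_K\le\log_2\Bigl(1+\frac{\log(3c_2/c_1)}{\log\rho}\Bigr)+5\qquad(1\le K\le s).
$$

*Proof.* If $t<\sigma_j\le3t$, then $c_1/(3t)\le\rho^j<c_2/t$. This bounds $\kappa$. ∎

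**Remark 4.1.** The corollary holds for every $\rho>1$ and does not use the Picard condition. It allows singular values that are arbitrarily close to each other. With $K=s$, one ordering describes the entire process, including the iterations after semi-convergence.

**Remark 4.2.** The proof uses only that $T_s$ is a positive definite Jacobi matrix. After a shift, the bound $\log_2K+5$ therefore holds for the Lanczos process on any real symmetric matrix.

## 5. Irregularities of distribution and lower bounds for the displacement

We use Schmidt's theorem [9] in the following form; see also [6, Chapter 2]. There is an absolute constant $c_0>0$ such that all $y_1,\dots,y_r\in[0,1]$ satisfy
$$
\max_{l\le r}\ \sup_{0\le y\le1}\bigl|\#\{i\le l:\ y_i<y\}-ly\bigr|\ge c_0\log r. \tag{5.1}
$$
The zeros of Chebyshev polynomials are evenly distributed in angle at every degree, which (5.1) forbids for the initial segments of one sequence. The next lemma makes this precise.

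**Lemma 5.1.** *Let $r\ge3$, $k_1\ge0$, $k_1+r\le K$ and $a\ge w>0$. Suppose that, for all $1\le i\le l\le r$, the $i$th largest eigenvalue of the principal block of $T_s$ with indices $k_1+1,\dots,k_1+l$ is within $wr^{-2}$ of*
$$
a+w\cos\frac{i\pi}{l+1}.
$$
*Then $d_K\ge\frac12(c_0\log r-3)$.*

*Proof.* Put $g(y)=(a+w\cos\pi y)^{1/2}$ for $0\le y\le1$. The number of points $\cos(i\pi/(l+1))$ above $\cos\pi y$ is within one of $ly$. These points are at least $2(l+1)^{-2}>r^{-2}$ apart, so the perturbation changes the count by at most one. Together with the splitting property, this gives
$$
\bigl|N(C_{k_1+l},g(y))-N(C_{k_1},g(y))-ly\bigr|\le3,
$$
where $C_0=0$.

Let $\tau$ attain (1.1). Define $y_i=g^{-1}(\sigma_{\tau(k_1+i)})$, with $y_i=0$ or $1$ if the argument is above or below the range of $g$, respectively. For $0<y\le1$,
$$
\#\{i\le l:\ y_i<y\}=N(A^\tau_{k_1+l},g(y))-N(A^\tau_{k_1},g(y)).
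$$
Hence the left-hand side of (5.1) is at most $2d_K+3$. ∎

Let $d(A)$ denote the maximum of $d_K(A,b)$ over all $b$ and $K$.

**Theorem 5.2.** *Let $a>w>0$ and $0<\varepsilon<1$. Suppose that every point of $[a-w,a+w]$ is within $\varepsilon w$ of a squared singular value of $A$ lying in that interval. Then, with an absolute constant $M_0$,*
$$
d(A)\ge\frac{c_0}{12}\log\frac1\varepsilon-M_0 .
$$

*Proof.* We may assume that $r=\lfloor\varepsilon^{-1/6}\rfloor$ is large. For $i\in[r]$ put
$$
\xi_i=\cos\frac{i\pi}{r+1},\qquad g_i=\sqrt{\frac2{r+1}}\,\sin\frac{i\pi}{r+1},\qquad D=\operatorname{diag}(\xi_i).
$$
Let $U_l$ be the Chebyshev polynomials of the second kind. For $l\le r$, the matrix $G=(U_0(D)g,\dots,U_{l-1}(D)g)$ has orthonormal columns. The matrix $G^TDG$ is tridiagonal, with zero diagonal and off-diagonal entries $\frac12$, so its eigenvalues are $\cos(i\pi/(l+1))$.

Choose $\tilde\xi_i\in[-1,1]$ with $|\tilde\xi_i-\xi_i|\le\varepsilon$ such that $a+w\tilde\xi_i$ is a squared singular value. These numbers are distinct. Define $\tilde D$ and $\tilde G$ accordingly, with the same $g$. Markov's inequality gives $|U_l'|\le r^3$ on $[-1,1]$ for $l<r$, so $\|\tilde G-G\|\le\varepsilon r^{7/2}$. By the min-max principle, the eigenvalues of the pencil $(\tilde G^T\tilde D\tilde G,\tilde G^T\tilde G)$ are within $O(\varepsilon r^{7/2})=O(r^{-5/2})$ of those of $G^TDG$.

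Choose $b$ so that $A^Tb$ has the components $g_i$ along right singular vectors for the selected singular values, and no other components. Then $T_l$ has the eigenvalues of this pencil, transformed by $x\mapsto a+wx$. Lemma 5.1 applies with $k_1=0$.

By continuity, we may also add sufficiently small components for all the other nonzero singular values without affecting the hypothesis of that lemma. ∎

**Corollary 5.3.** *(i) Let the distinct nonzero singular values of $A$ be $\zeta\rho^{-j}$, $j\in[s]$, with $1<\rho\le2$ and $s\ge2+1/\log\rho$. Then, with an absolute constant $M_1$,*
$$
\frac{c_0}{12}\log\frac1{\log\rho}-M_1\ \le\ d(A)\ \le\ \log_2\Bigl(1+\frac{\log3}{\log\rho}\Bigr)+5 .
$$

*(ii) Let $\sigma_1>\sigma_2>\cdots$ tend to zero, with $\sigma_j/\sigma_{j+1}\to\rho\in[1,\infty]$. Then $d(\operatorname{diag}(\sigma_1,\dots,\sigma_s))$ is bounded in $s$ if and only if $\rho>1$.*

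*Proof.* In (i), the upper bound follows from Theorem 4.2, since $\kappa\le1+\log3/\log\rho$ for every $b$. For the lower bound, the first $\lceil1/\log\rho\rceil+1$ squared singular values span an interval of length at least $\sigma_1^2/2$. Their gaps are at most $2\sigma_1^2\log\rho$, so Theorem 5.2 applies with $\varepsilon=O(\log\rho)$.

In (ii), $\kappa$ is bounded if $\rho>1$. If $\rho=1$, apply Theorem 5.2 to $[\sigma_{j'}^2,\sigma_j^2]$, where $j'$ is the first index with $\sigma_{j'}\le\sigma_j/2$. The corresponding $\varepsilon$ tends to zero as $j\to\infty$. ∎

## 6. Moderately and mildly ill-posed problems

Theorem 5.2 uses a specially chosen right-hand side. We now show that, under algebraic decay, ordinary right-hand sides also force a logarithmic displacement. Assume that
$$
\sigma_j=\zeta j^{-\alpha},\qquad |u_j^Tb|\ge\delta j^{-p}\|b\|\qquad(1\le j\le s), \tag{6.1}
$$
where $\alpha,\delta>0$ and $p\ge0$. By scaling we take $\zeta=\|b\|=1$. In this section, constants and the meaning of "large" depend only on $\alpha$, $\delta$ and $p$.

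Define
$$
\chi=\frac2\pi\int_0^1\arccos(u^\alpha)\,du\in(0,1),\qquad \omega(t)=(\chi t)^{-2\alpha},\qquad W_k=\int_0^k\log\frac{\omega(t)}4\,dt,
$$
and
$$
\Pi_k=\prod_{j=1}^{k+1}\alpha_j\beta_j,\qquad \gamma_k=\|A'-C_k\|.
$$
The next lemma is a quantitative instance of the theory in [5, 8]. The measure in its proof is an average of equilibrium measures, as in Buyarov and Rakhmanov [1].

**Lemma 6.1.** *Under (6.1), if $k$ is large and $(k+2)^{1+1/\alpha}\le s$, then*
$$
\log\Pi_k=W_k+O(\log k),\qquad \gamma_k^2\le(1+2k^{-1/2})\,\omega(k).
$$

*Proof.* The first two steps use only $k^{1+1/\alpha}\le s$.

*Step 1: a measure and its potential.* Let $\nu_t$ be the arcsine probability measure on $[0,\omega(t)]$, and put
$$
\mu_k=\int_0^k\nu_t\,dt,\qquad F_k(x)=\mu_k((x,\infty)).
$$
For $0\le x\le\omega(t)$ we have $\nu_t((x,\infty))=\frac2\pi\arccos\sqrt{x/\omega(t)}$. The choice of $\chi$ therefore gives $F_\infty(x)=x^{-1/(2\alpha)}$, so that $F_\infty(\sigma_j^2)=j$.

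Moreover, $\mu_k\le\mu_\infty$, with equality on $[\omega(k),\infty)$. Every interval $I$ satisfies
$$
\mu_k(I)\le k\sqrt{|I|/\omega(k)} . \tag{6.2}
$$
For $x\ge0$, the formula for the potential of the arcsine measure yields
$$
V(x):=\int\log|x-y|\,d\mu_k(y)=W_k+2\int_0^k\operatorname{arccosh}\sqrt{\max\{1,x/\omega(t)\}}\,dt .
$$
Thus $V\ge W_k$, with equality on $[0,\omega(k)]$.

If $x\ge(1+k^{-1/2})\omega(k)$, then $x/\omega(t)\ge1+\frac12k^{-1/2}$ on a $t$-interval whose length has order $k^{1/2}$. Hence, for some $c>0$,
$$
V(x)\ge W_k+ck^{1/4}\qquad\text{for }x\ge(1+k^{-1/2})\,\omega(k). \tag{6.3}
$$

*Step 2: a polynomial with zeros in the spectrum.* For $i\in[k-1]$ define $\xi_i$ by $F_k(\xi_i)=i$, and put
$$
j_i=\lceil F_\infty(\xi_i)\rceil,\qquad x_i=\sigma_{j_i}^2,\qquad \Omega(x)=\prod_{i=1}^{k-1}(x-x_i).
$$
By (6.2), $\xi_{k-1}\ge\omega(k)/k^2$, so $j_i\le k^{1+1/\alpha}\le s$ for large $k$.

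Since $\mu_k\le\mu_\infty$, we have $i\le F_k(x_i)<i+1$. The $x_i$ are therefore distinct, and the number of them above any $x$ differs from $F_k(x)$ by at most 2. Every $\sigma_j^2\ge\omega(k)$ is one of the $x_i$, namely $x_j$.

Let $h=k^{-M}$, where the constant $M\ge2\alpha+2$ is so large that the $x_i$ are more than $h$ apart. For $x\in[0,1]$ put $\phi(y)=\log\max\{|x-y|,h\}$. On $[0,2]$, the supremum norm and total variation of $\phi$ are $O(\log k)$. Also $\int_2^\infty\log y\,d\mu_\infty(y)$ is finite. Integration by parts gives
$$
\sum_i\phi(x_i)=\int\phi\,d\mu_k+O(\log k).
$$
By (6.2),
$$
0\le\int\phi\,d\mu_k-V(x)=\int_0^h\mu_k((x-u,x+u))\,\frac{du}u=O(1).
$$
Consequently,
$$
\log|\Omega(x)|\le V(x)+O(\log k)\quad(0\le x\le1),\qquad \log|\Omega'(x_i)|\ge V(x_i)-O(\log k). \tag{6.4}
$$

*Step 3: the product $\Pi_k$.* The Lanczos recurrence gives
$$
\Pi_k^2=\min_f\sum_jf(\sigma_j^2)^2\sigma_j^2|u_j^Tb|^2,
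$$
where $f$ ranges over monic polynomials of degree $k$. Taking $f=\Omega$, which vanishes at all $\sigma_j^2\ge\omega(k)$, we obtain $\log\Pi_{k-1}\le W_k+O(\log k)$.

Every monic $f$ of degree $k-2$ satisfies $\sum_if(x_i)/\Omega'(x_i)=1$. By (6.4), some $x_i$ has $\log|f(x_i)|\ge W_k-O(\log k)$. By (6.1), the weight $\sigma_{j_i}|u_{j_i}^Tb|$ is at least a fixed negative power of $k$. Hence $\log\Pi_{k-2}\ge W_k-O(\log k)$.

Since $W_{k+1}-W_k=O(\log k)$, these two bounds, applied at $k+1$ and $k+2$ respectively, prove the first assertion.

*Step 4: the accuracy $\gamma_k$.* Let $\sigma_i^2\ge(1+k^{-1/2})\omega(k)$, and put
$$
f(x)=\frac{\Omega(x)}{(x-x_i)\,\Omega'(x_i)} .
$$
The vector $f(A^TA)A^Tb/(\sigma_iu_i^Tb)$ belongs to $\mathcal K_k$. Its component along $v_i$ is one, and its other nonzero components correspond to values $\sigma_j^2<\omega(k)$. By (6.1), (6.3) and (6.4), its distance from $v_i$ is at most $k^{O(1)}\exp(-ck^{1/4})$.

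There are fewer than $k$ such indices $i$. Every unit vector $y\perp\mathcal K_k$ therefore satisfies
$$
\|A'y\|^2\le(1+k^{-1/2})\,\omega(k)+k^{O(1)}\exp(-2ck^{1/4}).
$$
Since $\gamma_k=\|A'(I-Q_kQ_k^T)\|$, the second assertion follows. ∎

**Theorem 6.2.** *Under (6.1) there is a constant $M=M(\alpha,\delta,p)$ such that, for all $1\le K\le s$,*
$$
\frac{c_0\,\alpha}{24(1+\alpha)}\log K-M\ \le\ d_K\ \le\ \log_2K+5 .
$$

*Proof.* The upper bound is Theorem 4.2. For the lower bound we may assume that $K$ is large. We look for a run of iterations on which the entries of $B_s$ are almost constant. Deducing this from an almost extremal product is an idea of Simon [10], which we use in a local form.

Put
$$
k=\lfloor\tfrac12K^{\alpha/(1+\alpha)}\rfloor,\qquad R=\lfloor k^{1/2}\rfloor,\qquad r=\lfloor k^{1/12}\rfloor,\qquad \Gamma^2=(1+2k^{-1/2})\,\omega(k).
$$
Lemma 6.1 applies at both $k$ and $k+R$. Let $t_1,\dots,t_{2R}$ be the numbers $2\alpha_j/\Gamma$ and $2\beta_j/\Gamma$ for $k+2\le j\le k+R+1$.

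These $\alpha_j$ and $\beta_j$ are the nonzero entries of an $R\times(R+1)$ submatrix of the last $s-k$ columns of $B_s$. That submatrix has norm at most $\gamma_k\le\Gamma$. Thus $0<t_i\le2$, and multiplying the submatrix on both sides by vectors of ones gives
$$
\sum_it_i\le2\sqrt{R(R+1)}\le2R+1 .
$$
On the other hand, Lemma 6.1 gives
$$
\sum_i\log t_i=\log\frac{\Pi_{k+R}}{\Pi_k}-R\log\frac{\Gamma^2}4=\int_k^{k+R}\log\frac{\omega(t)}{\Gamma^2}\,dt+O(\log k)=O(\log k),
$$
because the integrand is $O(k^{-1/2})$. Since $t-1-\log t\ge(t-1)^2/8$ on $(0,2]$, we conclude that
$$
\sum_i(t_i-1)^2=O(\log k).
$$

The $R$ indices $j$ contain $\lfloor R/(r+1)\rfloor$ disjoint groups of $r+1$ consecutive indices. Some group, say $k_1+1,\dots,k_1+r+1$, contributes
$$
O\Bigl(\frac{r\log k}R\Bigr)=O(k^{-5/12}\log k)=o(r^{-4})
$$
to the last sum. In this group all $\alpha_j$ and $\beta_j$ equal $\frac\Gamma2(1+o(r^{-2}))$.

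For $l\le r$, the block of $T_s$ with indices $k_1+1,\dots,k_1+l$ is therefore within $o(r^{-2})\Gamma^2$ in norm of the tridiagonal matrix with diagonal entries $\Gamma^2/2$ and off-diagonal entries $\Gamma^2/4$. Also $k_1+r\le2k\le K$. By Weyl's inequality, Lemma 5.1 applies with $a=w=\Gamma^2/2$. It yields $d_K\ge\frac{c_0}{24}\log k-O(1)$, which is the assertion. ∎

We finally verify (6.1) for the noisy data considered in [4].

**Corollary 6.3.** *Let the distinct nonzero singular values of $A$ be $\sigma_j=\zeta j^{-\alpha}$, $j\in[s]$, with $\alpha>\frac12$. Let $b_{true}$ lie in the range of $A$, and let its projection onto the $j$th left singular subspace have norm $\sigma_j^{1+\beta}$, with $\beta>0$. Let $b=b_{true}+e$, where $e$ is Gaussian white noise, and let $0<\varepsilon\le\frac12$. With probability at least*
$$
1-2\varepsilon-\mathbb P(\|e\|\ge\|b_{true}\|),
$$
*the bounds of Theorem 6.2 hold for all $K\le s$, with $M$ depending only on $\alpha$, $\beta$ and $\varepsilon$.*

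*Proof.* Put $a_j=\sigma_j^{1+\beta}$. Taking the component of $b$ along the $j$th projection of $b_{true}$ gives $|u_j^Tb|\ge|a_j+g_j|$, where $g_j$ is a centered Gaussian variable.

Whatever its variance, the density of $g_j$ at $x$ is less than $1/(4|x|)$. Therefore
$$
\mathbb P\bigl(|a_j+g_j|<\varepsilon j^{-2}a_j\bigr)\le\varepsilon j^{-2},
$$
and these probabilities sum to less than $2\varepsilon$.

If $\|e\|<\|b_{true}\|$, then
$$
\|b\|\le2\zeta^{1+\beta}\Bigl(\sum_{j\ge1}j^{-2\alpha(1+\beta)}\Bigr)^{1/2},
$$
and the series converges. Hence, outside the exceptional events, (6.1) holds with $p=2+\alpha(1+\beta)$ and with $\delta$ depending only on $\alpha$, $\beta$ and $\varepsilon$. ∎

**Remark 6.1.** The constant $M$ is independent of the noise level, the problem size and the multiplicities. The lower bound allows the ordering to be chosen with full knowledge of the noise.

**Remark 6.2.** Some lower bound on the Fourier coefficients is necessary in Theorem 6.2. By Proposition 2.2(ii), every matrix has right-hand sides with $d_s\le1$.

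## 7. Conclusions

The Ritz values of LSQR always follow one ordering of the singular values, up to a shift of $\log_2\min\{K,\kappa\}+5$ places. With one more place, the same ordering describes the singular values of the errors $A'-C_k$.

The size of the shift distinguishes the kinds of ill-posedness. It is bounded for $\sigma_j\asymp\rho^{-j}$, for every $\rho>1$ and every right-hand side. It has exact order $\log K$ for $\sigma_j=\zeta j^{-\alpha}$ under (6.1), however large $\alpha$ is. In the latter case, no reordering of the TSVD interlaces the Ritz values with a bounded shift.

These results concern singular values. They do not assert that the singular vectors of $C_k$ are close to those of $A_k^\tau$, and they do not compare the errors of regularized solutions. The orders of growth are sharp, but we have not determined the best constants.
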